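\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ex}[theorem]{Example}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Minimum Width of ReLU Networks:\\ Unbounded Domains and Vanishing Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks with $n$ inputs and one output are universal at width $n+1$. The constructions behind this fact need bounded inputs and large biases, which keep $n$ neurons permanently active. We determine the minimum width when one of these two resources is missing, and find that it jumps to exactly $2n$. This is the minimum width for representing all continuous piecewise linear functions on $\RR^n$. It is also the minimum width for uniform approximation on the sphere by bias-free networks with up to $n$ outputs. For $L^p$ approximation with $k$ outputs the answer is $\max(2n,k+1)$. Below the threshold we compute the worst-case error of bias-free networks for every input density, by identifying what a network can fit with the set of inputs whose active weight vectors form a frame. For symmetric densities, all widths from $\max(n,3)$ to $2n-1$ have the same worst-case error, equal to one half.
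\end{abstract}

\section{Introduction}

A \emph{ReLU network} of width $w$ is a map
\begin{equation}\label{eq:net}
N=A_L\circ\relu\circ A_{L-1}\circ\dots\circ\relu\circ A_0:\ \RR^n\to\RR^k,\qquad L\geq1,
\end{equation}
where the $A_j$ are affine, $\relu(t)=\max(0,t)$ acts on each coordinate, and every hidden layer has at most $w$ neurons. It is \emph{bias-free} if all $A_j$ are linear. The minimum width problem asks how small $w$ can be if networks of unrestricted depth are to express every target in a given class. For uniform approximation of scalar functions on a cube the answer is $n+1$ \cite{HS}. For $L^p$ approximation on a cube it is $\max(n,k,2)$ \cite{KMP}.

These results rest on one device. If $x$ ranges over a bounded set and $b$ is large, then $\relu(x+b)-b=x$, so $n$ neurons can store the input. The device is unavailable in two basic situations.

The first is exact representation on the whole space. The maps of the form \eqref{eq:net} are precisely the continuous piecewise linear (CPWL) maps with finitely many pieces \cite{ABMM}. Width $n+3$ reproduces any scalar one on a cube \cite{Han}, but that construction does not extend to $\RR^n$.

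The second is the bias-free architecture, which is used in denoising because it commutes with a rescaling of the input \cite{MKSF}. Its natural targets are the positively homogeneous maps, or equivalently the maps on the unit sphere $\Sp\subset\RR^n$. Their minimum \emph{depth} is known to be two hidden layers \cite{BHK}.

In both situations one can store $x$ as $(\relu(x),\relu(-x))$ and add working neurons. This gives a width above $2n$, about twice the classical value. To our knowledge, it has remained open whether the doubling is necessary and what the minimum width is. We answer both questions.\\

Our method comes from the analysis of a single ReLU layer by Haider, Ehler and Balazs \cite{HEB}. They show that a layer keeps an input when the weight vectors active at that input form a \emph{frame}, that is, span $\RR^n$. They call the set of these inputs the maximal domain, and observe that it can be all of $\RR^n$ only if there are at least $2n$ neurons.

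This does not yet give a bound on the minimum width. A scalar target is not injective itself, and a sequence of non-injective layers may lose less and less. On a half-space, for instance, we shall see that exact representation needs $2n-1$ neurons, whereas $n$ suffice for $L^p$ approximation ($n\geq 3$). We show that for $L^p$ approximation the decisive quantity is the \emph{measure} of the maximal domain.

\begin{maintheorem}
Let $n\geq2$, $k\geq1$ and $1\leq p<\infty$.
\begin{enumerate}[(i)]
\item For $k\leq n-1$, the minimum width for representing all CPWL maps $\RR^n\to\RR^k$ is $2n$. The same holds for $n=k=1$ (Cor.~\ref{cor:exact}).
\item For $k\leq n$, the minimum width at which bias-free networks are dense in $C(\Sp;\RR^k)$ is $2n$ (Thm.~\ref{thm:unif}).
\item The minimum width at which bias-free networks are dense in $L^p(\Sp;\RR^k)$ is $\max(2n,k+1)$ (Cor.~\ref{cor:Lp}).
\item Let $\nu$ be a probability measure on $\Sp$ with a density and let $w\geq3$. Then
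\[
\sup_{f\in C(\Sp),\,|f|\leq1}\ \inf_{N}\int|f-N|^p\,d\nu=1-\sup_\Phi\nu(\KK_\Phi).
\]
Here $N$ ranges over bias-free networks of width $w$, and $\KK_\Phi$ is the maximal domain of a collection $\Phi$ of $w$ vectors (Thm.~\ref{thm:error}).
\end{enumerate}
\end{maintheorem}

For symmetric $\nu$, the error in (iv) is $1$ for $w<n$, it is $\frac12$ for $n\leq w<2n$, and it is $0$ for $w\geq 2n$. Part (i) extends to convex domains, where every dimension of lines contained in the domain costs one neuron. Finally, the obstruction is not confined to complicated targets. At width $2(1-\delta)n$, a bias-free network cannot reproduce a Gaussian input with relative mean squared error below $c\delta^3$, in any dimension (Thm.~\ref{thm:id}).

\subsubsection*{Related work}
The study of narrow networks goes back to Lu et al.\ \cite{LPWHW}, Hanin \cite{Han}, and Hanin and Sellke \cite{HS}. Park et al.\ \cite{PYLS} obtained the value $\max(n+1,k)$ for $L^p(\RR^n;\RR^k)$, where the targets may be truncated to a bounded set. Kim, Min and Park \cite{KMP} treated $L^p$ on a cube. Chu and Weinkove \cite{CW} recently showed that uniform approximation on compact sets needs width $n+k$ when $k\leq n$ and $n\in\{2,3,4,7,8\}$. All of these works allow biases.

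We borrow several ideas. Neurons are used as registers in \cite{Han,HS,KL}. Replacing biases by multiples of a norm is due to Bamberger, Heckel and Krahmer \cite{BHK}. The spanning criterion for injectivity and the bound $2n$ for injective layers go back to Bruna et al.\ \cite{BSL} and Puthawala et al.\ \cite{PKLDH}. The maximal domain, and the comparison of two distant opposite points in the presence of biases, are taken from \cite{HEB}.

\subsubsection*{Outline}
Section~\ref{sec:frames} describes what the first layer keeps and how later layers can compute without an offset. Section~\ref{sec:domain} treats exact representation on convex domains. Section~\ref{sec:nobias} treats approximation by bias-free networks. The case of one input and an oscillation estimate are in the appendix.

\section{Frames and the Layers of Narrow Networks}\label{sec:frames}

We write $\|\cdot\|$ for the Euclidean norm and $\one=(1,\dots,1)$. \emph{Homogeneous} means $f(Rx)=Rf(x)$ for all $R\geq0$. CPWL maps are Lipschitz and closed under composition. Every CPWL function is a difference of two maxima of finitely many affine functions \cite{WS}. If $f$ is homogeneous, then passing to the limit in $f(Rx)/R$ shows that these functions can be taken linear.

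\subsection{Active sub-frames}
The first layer of a network is given by vectors $\Phi=(\phi_i)_{i=1}^w$, possibly zero, and a bias $\alpha\in\RR^w$:
\[
C_\alpha(x)=\big(\relu(\langle x,\phi_i\rangle-\alpha_i)\big)_{i=1}^w .
\]
Let $I_x=\{i:\langle x,\phi_i\rangle>\alpha_i\}$ be the active set. For $J\subseteq\{1,\dots,w\}$ put $\Phi_J=(\phi_i)_{i\in J}$. The \emph{cells} $Z_J=\{x:I_x=J\}$ are convex and partition $\RR^n$. For $\alpha=0$ they are cones.

\begin{definition}[Maximal domain]
For $\alpha=0$, let $\KK_\Phi$ be the set of all $x\in\RR^n$ for which $\Phi_{I_x}$ is a frame.
\end{definition}

In \cite{HEB} activity is defined by a weak inequality, which changes $\KK_\Phi$ only by a null set. We use their criterion in the following form.

\begin{lemma}\label{lem:cell}
The output $C_\alpha(x)$ determines $J=I_x$. Two points $x,x'\in Z_J$ have the same output if and only if $x-x'\perp\Phi_J$.
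\end{lemma}
\begin{proof}
The set $J$ is the support of the output, and the entries in $J$ are $\langle x,\phi_i\rangle-\alpha_i$.
\end{proof}

Thus, if $\Phi_J$ is not a frame, every network with this first layer is constant in a fixed direction throughout $Z_J$.

\subsection{Computing without an offset}
Fix a width $w$ and a domain $K\subseteq\RR^n$ with non-empty interior. We call a CPWL map $z:\RR^n\to\RR^j$ \emph{available} if it agrees on $K$ with a network of width $w$. Affine images of available maps are available.

Each statement in the rest of this section has a \emph{bias-free version} with the same proof. There $K=\RR^n$, all maps are homogeneous, networks are bias-free, and ``affine'' is read as ``linear''.

\begin{lemma}\label{lem:step}
Let $z$ have at most $w-1$ components, and suppose that a linear form $s$ satisfies $s(z(x))\geq\|x\|$ on $K$.
\begin{enumerate}[(i)]
\item If $(z,v)$ is available, where $v$ is scalar, then so are $(z,\max(v,a(z)))$ and $(z,\min(v,a(z)))$ for every affine function $a$.
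\item If $z$ is available, then so is $(z,H(z))$ for every maximum or minimum $H$ of finitely many affine functions.
\end{enumerate}
\end{lemma}
\begin{proof}
Complete $s\neq0$ to a basis $s,\lambda_2,\dots,\lambda_j$ of linear forms in $z$. Since $z$ is Lipschitz, there is $M$ with $|\lambda_i(z(x))|\leq M(\beta+\|x\|)$. Here $\beta=1$ in general and $\beta=0$ in the bias-free version. The $j$ quantities
\[
s(z),\qquad \lambda_i(z)+M(\beta+s(z))\quad(2\leq i\leq j)
\]
are non-negative on $K$. They pass through ReLU unchanged, and $z$ is an affine function of them. One more neuron in the same layer computes $\relu(v-a(z))$, which gives the maximum. Changing signs gives the minimum. For (ii), start from one of the affine functions and apply (i) repeatedly.
\end{proof}

\subsection{Folding the space}
Storing $x$ together with a dominating quantity such as $\|x\|_1$ takes $n+1$ neurons. To save one, we fold $\RR^n$ onto an orthant with two sheets and record the sheet in the neurons that will hold the outputs. For $\Lambda\geq2$ define
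\begin{equation}\label{eq:fold}
t(x)=\max(0,-x_1,\dots,-x_n),\qquad u(x)=x+\Lambda t(x)\one,\qquad \mu(u)=\frac{\min_iu_i}{\Lambda-1}.
\end{equation}
Since $x_i\geq-t$, we have $u_i\geq t$ and hence $|x_i|\leq u_i$. In particular, $\sum_iu_i\geq\|x\|$. If $t>0$, then $\min_ix_i=-t$. Therefore every $x$ satisfies one of the alternatives
\begin{equation}\label{eq:sheets}
t=0\ \text{ and }\ x=u,\qquad\text{or}\qquad t=\mu(u)>0\ \text{ and }\ x=u-\Lambda\mu(u)\one .
\end{equation}

\begin{proposition}\label{prop:fold}
Let $k\geq1$ and $w\geq n+k+1$. If $(x,\|x\|_1)$ is available, then $(u(x),f(x))$ is available for every CPWL map $f:\RR^n\to\RR^k$ and every $\Lambda\geq2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:step}(ii), the map $(x,\|x\|_1,t)$ is available. Hence so is $(u,t,\dots,t)$ with $k$ copies of $t$. It has at most $w-1$ components. From now on we keep $u$ fixed and use Lemma~\ref{lem:step} with $s=\sum_iu_i$. We can then add any CPWL function of $u$ to one of the other components, by adding one maximum of affine functions and subtracting another.

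It suffices to turn one copy of $t$ into $h(x)$, for a given CPWL function $h$, without changing the other components. Put
\[
D(u)=h(u-\Lambda\mu(u)\one)-h(u).
\]
This function is CPWL. As $h$ is Lipschitz, there is $M>0$ with $|D(u)|\leq M\mu(u)$ for $u\geq0$. Multiply the copy of $t$ by $2M+1$, add $D(u)-M\mu(u)$, and take the maximum with $0$. The component becomes
\[
G=\relu\big((2M+1)t+D(u)-M\mu(u)\big).
\]
In the first case of \eqref{eq:sheets} we get $G=0$. In the second we get $G=D(u)+(M+1)\mu(u)\geq\mu(u)$. In both cases
\[
t=\min(\mu(u),G),\qquad h(x)=G-(M+1)t+h(u).
\]
The first identity expresses $t$ as a minimum of linear functions of the current components. So we can subtract $(M+1)t$ from $G$ by Lemma~\ref{lem:step}(ii), and then add $h(u)$.
\end{proof}

\section{Interplay of Domain and Width}\label{sec:domain}

In this section biases are allowed, and we ask the following.
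\begin{center}
\textit{\textbf{Q1:} Given $K$, which width is needed to represent every CPWL map on $K$?}
\end{center}
Let $K\subseteq\RR^n$ be closed and convex with non-empty interior. Let $\ell$ be the dimension of the largest linear subspace $V$ with $K+V=K$, and assume $\ell\geq1$. In suitable affine coordinates,
\begin{equation}\label{eq:K}
K=\RR^\ell\times K',\qquad K'\subseteq\RR_+^{n-\ell}.
\end{equation}
Indeed, the factor $K'$ contains no line. The normals of its supporting half-spaces therefore span $\RR^{n-\ell}$, and we use $n-\ell$ independent ones as coordinates. If $\ell=n$, everything that refers to the second factor is to be omitted.

\begin{theorem}[Exact representation I]\label{thm:lower}
There are a convex CPWL function $f:\RR^n\to\RR$ and $\varepsilon>0$ such that $\sup_K|f-N|>\varepsilon$ for every network $N$ with fewer than $n+\ell$ neurons in its first layer.
\end{theorem}

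\begin{theorem}[Exact representation II]\label{thm:upper}
Every CPWL map $\RR^n\to\RR^k$ agrees on $K$ with a network of width $\max(n+\ell,\,n+k+1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $w=n+\ell-1$. Let $B_1$ be the open unit ball of $\RR^\ell$, let $B_2\subseteq K'$ be an open ball, and set $U=B_1\times B_2$. A convex set with small inradius lies in a thin slab. Hence there is $c>0$ such that every convex subset of $U$ of volume at least $2^{-w-2}\operatorname{vol}(U)$ contains a closed ball of radius $c$.

Let $\varepsilon=c^2/16$. Choose a maximum $P$ of finitely many linear forms and a maximum $Q$ of finitely many affine functions such that
\[
\big|P(a)-\|a\|\big|\leq\varepsilon\ \text{ on }B_1,\qquad \big|Q(b)-\|b\|^2\big|\leq\varepsilon\ \text{ on }B_2 .
\]
Define $f(a,b)=P(a)+Q(b)$. Suppose that $|f-N|\leq\varepsilon$ on $K$, and write the $w$ first-layer vectors of $N$ as $\phi_i=(\phi_i',\phi_i'')$ according to \eqref{eq:K}.

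We first find a large cell whose active vectors do not span. For almost every $(a,b)\in U$ we have $\langle a,\phi_i'\rangle\neq0$ whenever $\phi_i'\neq0$. For such a point and all large $R$, the active sets at $(Ra,b)$ and $(-Ra,b)$ are $J_+\cup J_0$ and $J_-\cup J_0$, where
\[
J_\pm=\{i:\pm\langle a,\phi_i'\rangle>0\},\qquad J_0=\{i:\phi_i'=0,\ \langle b,\phi_i''\rangle>\alpha_i\}.
\]
These three sets are disjoint. If both active collections were frames, we would have $|J_+|+|J_0|\geq n$ and $|J_-|\geq\ell$, contradicting $w<n+\ell$.

Let $U_R$ be the set of $(a,b)\in U$ for which the vectors active at $(Ra,b)$ are not a frame. By Fatou's lemma and the symmetry $a\mapsto-a$, we have $\operatorname{vol}(U_R)\geq\frac14\operatorname{vol}(U)$ for all large $R$. The cells divide $U_R$ into at most $2^w$ convex sets. One of these contains a closed ball of radius $c$, with center $(a,b)$, say.

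Choose $(h,g)$ with $\|h\|^2+\|g\|^2=c^2$ such that $(Rh,g)$ is orthogonal to the active vectors of this cell. By Lemma~\ref{lem:cell}, $N$ has the same value at $(Ra,b)$ and at $(R(a\pm h),b\pm g)$. Consequently, the three numbers
\[
RP(a)+Q(b),\qquad RP(a\pm h)+Q(b\pm g)
\]
differ by at most $2\varepsilon$. Since $P$ is convex, this gives $Q(b+g)+Q(b-g)-2Q(b)\leq4\varepsilon$, and so $2\|g\|^2\leq8\varepsilon$.

Since $Q$ is bounded on $B_2$, we also get $|P(a\pm h)-P(a)|\leq\varepsilon$ once $R$ is large. Thus $\|a\pm h\|\leq\|a\|+3\varepsilon$. All three norms are at most $1$, so
\[
2\|h\|^2=\|a+h\|^2+\|a-h\|^2-2\|a\|^2\leq12\varepsilon .
\]
Altogether $c^2\leq10\varepsilon<c^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the coordinates \eqref{eq:K}. The $n+\ell$ neurons $\relu(x_i)$, $i\leq n$, and $\relu(-x_i)$, $i\leq\ell$, make $(x,\|x\|_1)$ available on $K$. Now apply Proposition~\ref{prop:fold}.
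\end{proof}

\begin{corollary}\label{cor:exact}
If $\ell\geq k+1$, the minimum width for representing all CPWL maps $\RR^n\to\RR^k$ on $K$ is $n+\ell$. On $K=\RR^n$ it is $2n$ whenever $k\leq\max(1,n-1)$.
\end{corollary}
\begin{proof}
Combine the two theorems, applying the first to one output. The remaining upper bound, for $n=k=1$, is proved in Appendix~A.
\end{proof}

\begin{ex}
For scalar functions and $n\geq3$, a half-space requires width $2n-1$. So does a slab between two parallel hyperplanes, however thin it is.
\end{ex}

\subsubsection*{Excursion: Leaky ReLU}
The doubling is caused by the flat part of ReLU. Let $\chi(t)=\max(\gamma t,t)$ with $0<\gamma<1$. Then
\[
\chi(-\chi(t))=-\gamma t,\qquad \relu(t)=\frac{\chi(\chi(t))-\gamma^2t}{1-\gamma^2}.
\]
Two layers with activation $\chi$ can therefore carry arbitrary components, and rectify one of them with one extra neuron. We store $x$, one running sum and one running maximum. This represents every CPWL function on $\RR^n$ at width $n+3$. On the whole space, ReLU thus needs asymptotically at least twice the width of leaky ReLU.

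\section{Approximation without Biases}\label{sec:nobias}

From now on $n\geq2$, $1\leq p<\infty$, and networks are bias-free unless stated otherwise. Let $\sigma$ be the uniform probability measure on $\Sp$, and let $\nu$ be a probability measure with density $q$ with respect to $\sigma$.
\begin{center}
\textit{\textbf{Q2:} Given $w$, how well do bias-free networks approximate functions on $\Sp$?}
\end{center}

\subsection{Maximal domain and approximation error}
Define
\[
\rho_w(\nu)=\sup_{\Phi=(\phi_i)_{i=1}^w}\nu(\KK_\Phi),\qquad
E_w(\nu)=\sup_{f\in C(\Sp),\,|f|\leq1}\ \inf_N\int|f-N|^p\,d\nu ,
\]
where $N$ ranges over scalar networks of width $w$.

\begin{theorem}[Worst-case error]\label{thm:error}
For every $w\geq1$ we have $E_w(\nu)\geq1-\rho_w(\nu)$. Equality holds for $w\geq3$.
\end{theorem}

The proof combines two statements. The first says that anything can be fitted on the maximal domain without increasing the width. The second provides targets that cannot be fitted elsewhere, uniformly over all first layers.

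\begin{proposition}\label{prop:fit}
Let $w\geq\max(3,k+1)$, let $\Phi$ consist of $w$ vectors, and let $f\in L^p(\nu;\RR^k)$. Then $f\,1_{\KK_\Phi}$ is a limit in $L^p(\nu;\RR^k)$ of networks of width $w$.
\end{proposition}

\begin{lemma}\label{lem:osc}
Let $\mathcal H$ be the set of Borel functions $h:\Sp\to[-1,1]$ for which there is a unit vector $r$ with the following property: for every unit vector $\omega\perp r$, the function $\theta\mapsto h(\omega\cos\theta+r\sin\theta)$ has total variation at most $2$ on $(-\frac\pi2,\frac\pi2)$. Put $f_R(x)=\operatorname{sign}(\sin(Rx_1))$. Then
\[
\varepsilon_R:=\sup_{h\in\mathcal H}\Big|\int f_R\,h\,d\nu\Big|\longrightarrow0\qquad(R\to\infty).
\]
\end{lemma}

The lemma is proved in Appendix~B. For the proposition we use the main theorem of \cite{KMP}: \emph{networks with biases of width $\max(d,k,2)$ are dense in $L^p([0,1]^d;\RR^k)$ with respect to Lebesgue measure.}

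\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Take $f$ to be Borel and extend it homogeneously. Put $d=w-1$, $y=C_0(x)$ and $s=\sum_iy_i$. Where $s>0$, let $\xi=(y_1,\dots,y_d)/s\in[0,1]^d$.

The point $\xi$ determines $y/s$, and hence the active set. If the active vectors are a frame, their pseudo-inverse recovers $x/s$ from $y/s$. So there is a Borel map $g$ with
\[
f(x)1_{\KK_\Phi}(x)=s\,g(\xi)\qquad\text{whenever }s>0 .
\]
Where $s=0$, the left side vanishes. Let $\kappa$ be the image under $\xi$ of the finite measure $s^p\,d\nu$. Then $g\in L^p(\kappa;\RR^k)$.

We claim that $g$ can be approximated in $L^p(\kappa)$ by networks with biases of width $d$, even if $\kappa$ is singular. We may assume that $g$ is continuous and compactly supported on $\RR^d$. Choose $0<\tau<1$ such that $g(\cdot+\zeta)$ is uniformly close to $g$ for all $\zeta\in[0,\tau]^d$. For any network $M$, Fubini's theorem gives
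\[
\frac1{\tau^{d}}\int_{[0,\tau]^d}\int\|(M-g)(\xi+\zeta)\|^p\,d\kappa(\xi)\,d\zeta\leq\frac{\kappa(\RR^d)}{\tau^{d}}\int_{[0,2]^d}\|M-g\|^p .
\]
As $d\geq\max(k,2)$, the right side can be made arbitrarily small at width $d$. For a suitable $\zeta$, the network $\widetilde M=M(\cdot+\zeta)$ proves the claim.

Now feed $(y_1,\dots,y_d)$ into $\widetilde M$, carry $s\geq0$ in one additional neuron, and replace every bias $b$ by $s\,b$. Together with the first layer $C_0$, this is a bias-free network $N$ of width $w$. It equals $s\,\widetilde M(\xi)$ where $s>0$, and $0$ where $s=0$. Hence
\[
\int\|f1_{\KK_\Phi}-N\|^p\,d\nu=\int\|g-\widetilde M\|^p\,d\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
For $w\geq3$, Proposition~\ref{prop:fit} gives $E_w(\nu)\leq1-\nu(\KK_\Phi)$ for every $\Phi$.

For the lower bound, let $N$ be a network with first layer $\Phi$, and put $\bar N=\max(-1,\min(1,N))$. Consider a cell $Z_J$ such that $\Phi_J$ is not a frame, and choose a unit vector $r\perp\Phi_J$. Fix a unit vector $\omega\perp r$. The numbers $\tau$ with $\omega+\tau r\in Z_J$ form an interval. On it, $N(\omega+\tau r)$ is a constant $b$ by Lemma~\ref{lem:cell}.

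By homogeneity, the half-circle $\omega\cos\theta+r\sin\theta$ meets $Z_J$ in an arc on which $N=b\cos\theta$. Along this half-circle, $1_{Z_J}\bar N$ has constant sign, and its absolute value is unimodal and at most $1$. Therefore $1_{Z_J}\bar N\in\mathcal H$.

Almost everywhere we have $f_R=\pm1$, and then
\[
|f_R-N|^p\geq(1-f_R\bar N)^p\geq1-p\,f_R\bar N .
\]
We integrate over the at most $2^w$ cells outside $\KK_\Phi$ and obtain
\[
\int|f_R-N|^p\,d\nu\geq1-\nu(\KK_\Phi)-p\,2^w\varepsilon_R\geq1-\rho_w(\nu)-p\,2^w\varepsilon_R .
\]
This bound does not depend on $N$. The function $f_R$ is an $L^p(\nu)$ limit of continuous functions bounded by $1$, and the distance to a set is continuous. So the bound also holds for $E_w(\nu)$. Let $R\to\infty$.
\end{proof}

It remains to measure the maximal domain.

\begin{lemma}\label{lem:rho}
The following holds.
\begin{enumerate}[(i)]
\item If $w<n$, then $\rho_w(\nu)=0$. If $w\geq2n$, then $\rho_w(\nu)=1$.
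\item If $w\geq n$, then $\rho_w(\nu)\geq\nu(H)$ for every open hemisphere $H$.
\item If $w<2n$, then $1-\rho_w(\nu)\geq\frac12\int\min(q(x),q(-x))\,d\sigma(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fewer than $n$ vectors do not span. The maximal domain of $(\pm e_i)_{i=1}^n$ contains every point without zero coordinates.

(ii) We may assume $H=\{x_1>0\}$. Take the basis $e_1,e_1+\tau e_2,\dots,e_1+\tau e_n$. Each $x\in H$ activates all of these vectors once $\tau>0$ is small enough. Apply Fatou's lemma.

(iii) The active sets of $x$ and $-x$ are disjoint, so one of them has fewer than $n$ elements. Hence $\Sp\setminus\KK_\Phi$ and its reflection cover $\Sp$. The even function $\min(q(x),q(-x))\leq q(x)$ has the same integral over both sets.
\end{proof}

\begin{corollary}\label{cor:stairs}
If $q$ is even and $w\geq3$, then
\[
E_w(\nu)=\begin{cases}1,&w<n,\\ \frac12,&n\leq w<2n,\\ 0,&w\geq2n.\end{cases}
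\]
\end{corollary}

\begin{corollary}\label{cor:Lp}
Let $w\geq3$. Networks of width $w$ are dense in $L^p(\nu;\RR^k)$ if and only if $w\geq k+1$ and $\rho_w(\nu)=1$. If $q(x)q(-x)>0$ on a set of positive measure, as for $\nu=\sigma$, then the minimum width is $\max(2n,k+1)$.
\end{corollary}

\begin{proof}[Proof of the corollaries]
The first follows from Theorem~\ref{thm:error} and Lemma~\ref{lem:rho}. In the second, sufficiency follows from Proposition~\ref{prop:fit}, since $f1_{\KK_\Phi}\to f$ in $L^p(\nu)$ as $\nu(\KK_\Phi)\to1$. The condition $\rho_w(\nu)=1$ is necessary by Theorem~\ref{thm:error}.

Suppose that $w\leq k$. The range of a network then lies in a cone generated by at most $k$ vectors. It therefore lies in a half-space $\{\langle v,\cdot\rangle\geq0\}$ with $\|v\|=1$. Let $f$ take each of the values $\pm e_1,\dots,\pm e_k$ on a set of measure $1/(2k)$. One of these values has distance at least $k^{-1/2}$ from the half-space. So $f$ cannot be approximated.

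The last assertion now follows from Lemma~\ref{lem:rho}, as $2n\geq4$.
\end{proof}

\begin{ex}
Let $n\geq3$ and $k=1$. If $\nu$ is concentrated on a hemisphere, the minimum width is $n$.

Now let $\nu$ be concentrated on caps of radius less than $1/n$ around the vertices $v_0,\dots,v_n\in\Sp$ of a regular simplex, with positive mass on each cap. Every open hemisphere misses one cap, so $\rho_n(\nu)<1$. On the cap around $v_j$, the basis $(-v_i)_{i\neq j}$ is active, so $\rho_{n+1}(\nu)=1$. Here the minimum width is $n+1$.
\end{ex}

\subsection{Uniform approximation}
The next result includes the case $k=n$, which is the relevant one for denoisers.

\begin{theorem}\label{thm:unif}
Networks of width $\max(2n,n+k)$ are dense in $C(\Sp;\RR^k)$. For $k\leq n$, the minimum width is $2n$.
\end{theorem}

A \emph{max-min string} is obtained from an affine function by repeatedly taking the maximum or the minimum with one further affine function. We use the following result of Hanin and Sellke \cite{HS}: \emph{max-min strings are dense in $C(Y)$ for every compact $Y\subset\RR^d$.}

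\begin{proof}
The lower bound follows from Corollary~\ref{cor:Lp}. Homogeneous CPWL functions form a vector lattice and can take arbitrary values at any two points of $\Sp$. By the lattice form of the Stone--Weierstrass theorem, it suffices to approximate a homogeneous CPWL map $g=(g_1,\dots,g_k)$.

A first layer with $2n$ neurons makes $(x,\|x\|_1)$ available. If $k=1$, the bias-free version of Proposition~\ref{prop:fold} represents $g$ exactly, because $n+2\leq2n$.

Let $k\geq2$. We choose the fold so that $g_1$ distinguishes its two sheets. After an invertible linear change of the input, $g_1$ agrees with a linear form $\lambda$ on $\RR^n_+$. By adding an arbitrarily small linear form to $g_1$, we may assume $\lambda(\one)\neq0$. Let $M$ be a Lipschitz constant of $g_1$. Choose $\Lambda\geq2$ in \eqref{eq:fold} with $(\Lambda-1)|\lambda(\one)|>M\sqrt n$.

We claim that $z(x)=(u(x),g_1(x))$ is injective. By \eqref{eq:sheets}, two distinct points with the same $u$ have the form $x$ and $x+\Lambda t\one$, where $t=t(x)>0$. Since $x+t\one\in\RR^n_+$,
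\[
g_1(x+\Lambda t\one)-g_1(x)=(\Lambda-1)t\,\lambda(\one)+\big(g_1(x+t\one)-g_1(x)\big).
\]
The last bracket is at most $M\sqrt n\,t$ in absolute value. So the difference is not zero, which proves the claim.

Put $s=\sum_iu_i$. The map $z$ sends the compact set $\{x:s(x)=1\}$ homeomorphically onto a compact set $Y$. Let $T$ be a max-min string that is within $\varepsilon$ of $g_k\circ z^{-1}$ on $Y$. In each of its affine functions, replace the constant term $b$ by $b\sum_iu_i$. This does not change $T$ on $Y$ and makes it homogeneous. Hence $|T(z(x))-g_k(x)|\leq\varepsilon s(x)$ for all $x$.

Proposition~\ref{prop:fold}, applied with $k-1$ outputs, makes $(u,g_1,\dots,g_{k-1})$ available. This map has $n+k-1$ components. So Lemma~\ref{lem:step}(i) evaluates $T(z)$ in one further component.
\end{proof}

\subsection{Reconstruction below redundancy two}
The targets in Lemma~\ref{lem:osc} oscillate quickly, and the constant in Theorem~\ref{thm:lower} depends on $n$. We now show that a proportional shortage of neurons causes a dimension-free error already for the identity.

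\begin{theorem}\label{thm:id}
There is an absolute constant $c>0$ with the following property. Let $0<\delta<1$, let $\Phi$ consist of at most $2(1-\delta)n$ vectors, and let $x$ be a standard Gaussian vector in $\RR^n$. Then every Borel map $\Psi$ satisfies
\[
\EE\|x-\Psi(C_0(x))\|^2\geq c\,\delta^3\,\EE\|x\|^2 .
\]
\end{theorem}

We use \v{S}id\'ak's inequality \cite{Sid}: \emph{centered jointly Gaussian variables satisfy $\mathbb P(|G_i|<a_i\text{ for all }i)\geq\prod_i\mathbb P(|G_i|<a_i)$.}

\begin{proof}
We may discard zero vectors and assume $\|\phi_i\|=1$. Let $V$ be the orthogonal complement of the vectors active at $x$, and put $d=\dim V$. Each vector is active with probability $\frac12$, so $\EE d\geq n-\EE|I_x|\geq\delta n$.

Let $v$ be the projection of $x$ onto $V$. By Lemma~\ref{lem:cell}, the output $y=C_0(x)$ carries the same information as the pair $(I_x,x-v)$. Given $y$, the vector $v$ therefore has a density $\pi_y$ on $V$ proportional to $e^{-\|\cdot\|^2/2}$, restricted to the section of the cell.

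Almost surely, this section contains $v+B$, where
\[
B=\{z\in V:|\langle z,\phi_i\rangle|<|\langle x,\phi_i\rangle|\text{ for all }i\}.
\]
The set $B$ is symmetric. Pairing $z$ with $-z$ gives, for $0<\eta\leq1$,
\[
\frac1{\pi_y(v)}\geq\int_Be^{-\langle v,z\rangle-\|z\|^2/2}\,dz\geq\int_Be^{-\|z\|^2/2}\,dz\geq\int_Be^{-\|z\|^2/(2\eta^2)}\,dz .
\]
Let $\psi(a)=-\log\mathbb P(|G|<a)$ for a standard normal variable $G$. The projection of $\phi_i$ onto $V$ has norm at most $1$. So \v{S}id\'ak's inequality yields
\begin{equation}\label{eq:ent1}
-\log\pi_y(v)\geq\frac d2\log(2\pi\eta^2)-\sum_i\psi\big(|\langle x,\phi_i\rangle|/\eta\big).
\end{equation}
For $d=0$ this holds with $\pi_y=1$. The function $\psi$ is integrable on $(0,\infty)$, and $|G|$ has a bounded density. Hence $\EE\psi(|G|/\eta)\leq C\eta$ for an absolute constant $C\geq1$.

On the other hand, compare $\pi_y$ with the Gaussian density on $V$ that has covariance $\tau^2I$ and is centered at the projection of $\Psi(y)$. Relative entropy is non-negative, so
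\begin{equation}\label{eq:ent2}
\EE[-\log\pi_y(v)\mid y]\leq\frac d2\log(2\pi\tau^2)+\frac{\EE[\|x-\Psi(y)\|^2\mid y]}{2\tau^2}.
\end{equation}
Take $\eta=\delta/(2C)$ and $\tau=e^{-2}\eta$. The expectations of \eqref{eq:ent1} and \eqref{eq:ent2} give
\[
\frac{\EE\|x-\Psi(y)\|^2}{2\tau^2}\geq2\,\EE d-2nC\eta\geq\delta n .
\]
Since $\EE\|x\|^2=n$, the claim holds with $c=e^{-4}/(2C^2)$.
\end{proof}

A network with biases differs by a bounded map from the network obtained by deleting them. If its first layer has at most $2(1-\delta)n$ neurons, it therefore obeys the same bound on the relative error for the inputs $Rx$ as $R\to\infty$.

\subsubsection*{Remarks on the limitations}
For many outputs, only the $L^p$ result is sharp. For exact representation on $\RR^n$ with $k\geq n\geq2$, we prove that the minimum width lies between $2n$ and $n+k+1$. At $k=n$ this leaves a gap of one neuron. On convex domains, the bounds of Section~\ref{sec:domain} do not meet when $\ell\leq k$. For uniform approximation with $k>n$, the bounds are $\max(2n,k+1)$ and $n+k$. We do not bound the depth, and we do not claim that the exponent $3$ in Theorem~\ref{thm:id} is optimal.

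\section{Conclusion}
The width $n+1$ of a universal ReLU network depends on having both a bounded domain and biases. For exact representation on $\RR^n$, and for approximation on the sphere without biases, the minimum width is $2n$. The extra cost arises in the first layer, because two distant opposite inputs cannot share an active neuron. For bias-free networks of width at least three, the largest possible measure of a maximal domain determines the worst-case error under every input density.

\section*{Appendix}

\subsection*{A - One Input}
We show that every CPWL function $f:\RR\to\RR$ belongs to the class $\mathcal N$ of networks with biases of width $2$. This class is closed under composition and contains all CPWL functions with at most one breakpoint. By removing breakpoints one at a time, we see that it contains all CPWL bijections.

With $x_\pm=\relu(\pm x)$, it also contains
\[
Z(x)=\relu(2x_++x_-)-\tfrac32\relu(x_++x_--1).
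\]
This function equals $(x+3)/2$ for $|x|\geq1$, it equals $-x$ on $[-1,0]$, and it equals $2x$ on $[0,1]$. So it increases from $-\infty$ to $1$, decreases to $0$, and increases to $\infty$. Every CPWL function with these three strictly monotone branches has the form $Z\circ h$ for a CPWL bijection $h$, and thus lies in $\mathcal N$.

Let $f$ be non-constant. If $[a,b]$ is a maximal interval of constancy with $a<b$, then $f=g\circ z$, where $z(x)=\relu(x-b)-\relu(a-x)$ and $g$ has one such interval fewer. A half-line of constancy is removed in the same way with a single ReLU, extending $g$ with non-zero slope outside the range of $z$. We may therefore assume that no slope of $f$ is zero.

We use induction on the number $j$ of turning points $p_1<\dots<p_j$. If $j=0$, then $f$ is a bijection. If $j=1$, then $f=f(p_1)\pm|h|$ for a CPWL bijection $h$.

For $j\geq2$ we cancel the closest pair of adjacent extrema, as in one-dimensional persistence. Choose $i$ to minimize $|f(p_{i+1})-f(p_i)|$. After an affine change of the values, $f(p_i)=1$ and $f(p_{i+1})=0$. The two neighboring monotone branches have ranges of length at least $1$. So the left one contains a point $a$ with $f(a)=0$, and the right one contains a point $b$ with $f(b)=1$. Define
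\[
z(x)=\begin{cases}x-a,&x\leq a,\\ f(x),&a\leq x\leq b,\\ x-b+1,&x\geq b,\end{cases}
\qquad
g(y)=\begin{cases}f(y+a),&y\leq0,\\ y,&0\leq y\leq1,\\ f(y+b-1),&y\geq1.\end{cases}
\]
Then $f=g\circ z$. The function $z$ has the same three branches as $Z$. The function $g$ has no zero slope and $j-2$ turning points. Both lie in $\mathcal N$, and hence so does $f$. \qed

\subsection*{B - Oscillation along Half-Circles}
\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Changing $q$ by $\varepsilon$ in $L^1(\sigma)$ changes $\varepsilon_R$ by at most $\varepsilon$. We may therefore assume that $q$ is Lipschitz. Below, $C$ denotes constants that depend only on $n$ and $q$.

Fix $h\in\mathcal H$ and its vector $r$. In the coordinates $x=\omega\cos\theta+r\sin\theta$ we have $d\sigma=c_n\cos^{n-2}\theta\,d\theta\,d\omega$, where $d\omega$ is the uniform probability measure on the unit sphere of $r^\perp$. Moreover, $x_1=A\cos(\theta-\theta_0)$ with $A=(\omega_1^2+r_1^2)^{1/2}$ and some $\theta_0$.

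For every interval $T\subseteq(-\frac\pi2,\frac\pi2)$ we claim that
\begin{equation}\label{eq:vdc}
\Big|\int_Tf_R\,d\theta\Big|\leq C\min\big(1,(RA)^{-1/2}\big).
\end{equation}
Assume $RA>1$ and put $\eta=(RA)^{-1/2}$. The part of $T$ where $|\sin(\theta-\theta_0)|<\eta$ has length at most $C\eta$. The rest consists of a bounded number of intervals. Let $W$ be a bounded primitive of $\operatorname{sign}\circ\sin$. On these intervals, almost everywhere,
\[
f_R=-\frac{\frac{d}{d\theta}W\big(RA\cos(\theta-\theta_0)\big)}{RA\sin(\theta-\theta_0)} .
\]
Integration by parts bounds their contribution by $C/(RA\eta)=C\eta$. This proves \eqref{eq:vdc}.

As a function of $\theta$, the weight $h\,q\cos^{n-2}\theta$ has supremum norm and total variation at most $C$. A second integration by parts, using \eqref{eq:vdc}, gives
\[
\Big|\int f_R\,h\,d\nu\Big|\leq C\int\min\big(1,(RA)^{-1/2}\big)\,d\omega .
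\]
Write $e_1=r_1r+(1-r_1^2)^{1/2}e$ with a unit vector $e\perp r$. Then
\[
A^2=(1-r_1^2)\langle\omega,e\rangle^2+r_1^2\geq\langle\omega,e\rangle^2 .
\]
The law of $|\langle\omega,e\rangle|$ does not depend on $r$ and has no atom at zero. By dominated convergence, the bound tends to zero uniformly in $r$ and $h$.
\end{proof}

\end{document}
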